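\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sv}{\mathsf{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{A Nonlocal Kolmogorov--Szeg\H{o} Formula for Almost Every Smooth Time-varying ARMA Error Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prewhitening a regression replaces the error by its innovation. We determine the innovation variance of a time-varying ARMA process of any orders and dimension, with a stable autoregressive part and without assuming invertibility. Let $r_1(u)\ge r_2(u)\ge\cdots$ be the reciprocal moduli of the moving average roots at rescaled time $u$. The Kolmogorov--Szeg\H{o} formula predicts the limit $\sum_j\int_0^u\log^+r_j$ for the normalized cumulative logarithm of the innovation variance. We prove that the limit is $\sum_j\max_{v\le u}\int_0^v\log r_j$ for a class of regular coefficients, which contains almost every smooth curve in the sense of prevalence. This expression is an upper bound for every continuous curve with integrable $\log r_j$, and some analytic curves fall below it. For regular coefficients we also obtain a pointwise formula under a gap condition, the limit under exponentially small noise, and the rates of all exponentially small covariance eigenvalues. Finally, we consider time-varying nonparametric regression with regular Gaussian errors and exogenous regressors that are tight and have bounded conditional densities. Prewhitening can attain the oracle noise level, uniformly over a smoothness ball, if and only if no $r_j$ passes from below one to above one.
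\end{abstract}

\section{Introduction}

In a nonparametric regression with autocorrelated errors, part of each error can be predicted from earlier ones. Subtracting this part before smoothing leaves the innovation, whose variance then governs the accuracy of the smoother. Xiao et al.\ (2003) and Liu et al.\ (2010) developed this method for stationary errors. Li and Li (2020) analysed it in the model
\begin{equation}\label{reg}
Y_t=g(t/T,X_t)+e_t,\qquad t=1,\dots,T,
\end{equation}
with locally stationary regressors and time-varying autoregressive errors. Their Theorem 3.5 states that the refined estimator behaves as if the errors had been replaced by the true innovations. They end by suggesting an extension to time-varying ARMA (tvARMA) errors.

Such an extension raises two questions. What is the innovation variance of a tvARMA process? Can it be reached when $g$ is unknown? We study the $d$-dimensional process
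\begin{equation}\label{arma}
e_t-\sum_{i=1}^p\Phi_i(t/T)e_{t-i}=\sigma(t/T)w_t,\qquad
w_t=\epsilon_t+\sum_{i=1}^q\Theta_{i,t}\epsilon_{t-i}.
\end{equation}
Here $e_t=0$ for $t\le0$, and $\{\epsilon_t\}_{t\ge1-q}$ is white noise with identity covariance. The coefficient $\Theta_{i,t}$ equals $\Theta_i(t/T)$ or is uniformly close to it.

Put $n=dq$. Let $r_1(u)\ge\dots\ge r_n(u)$ be the reciprocal moduli of the roots of $\det(I+\sum_i\Theta_i(u)z^i)$, completed by zeros if necessary. Thus $r_j>1$ corresponds to a root inside the unit disc. Let $\Omega_t$ be the error covariance of the best linear prediction of $w_t$ from $w_1,\dots,w_{t-1}$.

For coefficients frozen at $u$ and an infinite past, the Kolmogorov--Szeg\H{o} formula gives the innovation determinant $\omega(u)=\prod_j\max\{1,r_j(u)\}^2$. This suggests that
\[
H_T(u)=\frac1{2T}\sum_{t\le uT}\log\det\Omega_t
\quad\text{tends to}\quad
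K(u)=\sum_{j=1}^n\int_0^u\log^+r_j .
\]
Dahlhaus (1996) proved a formula of this kind for locally stationary processes whose spectrum is bounded away from zero; see also Kac et al.\ (1953) and Dahlhaus (2012). That assumption forbids a root to cross the unit circle, and applied work often imposes invertibility at every time (Fagerberg et al., 2026). A stationary unit root disappears under a small change of the coefficients. A crossing does not, so the excluded models contain an open set.

We show that for almost every smooth coefficient curve the limit is
\begin{equation}\label{H}
H(u)=\sum_{j=1}^n\max_{0\le v\le u}V_j(v),\qquad V_j(u)=\int_0^u\log r_j .
\end{equation}
The $j$th root therefore contributes only while $V_j$ is at its running maximum. After entering the disc, a root can leave the innovation variance unaffected for a positive fraction of the sample. We split the deficit $K(1)-H(1)$ exactly into the decay rates of the exponentially small covariance eigenvalues. We then show, for Gaussian errors and a class of exogenous regressors, that an unknown $g$ removes the whole gain.

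Several earlier results are close to ours. Hallin (1986) studied invertibility and forecasting for time-varying moving averages, without rescaling time. Trefethen and Chapman (2004) constructed exponentially accurate pseudomodes of banded matrices with varying diagonals, which give upper bounds on small singular values. Exact exponential rates are known for Witten Laplacians, where a single potential is given in advance (Le Peutrec et al., 2020). The collapse of a Kalman covariance onto unstable directions appears in Gurumoorthy et al.\ (2017). The delay in \eqref{H}, and its shortening by noise, are forms of delayed loss of stability (Neishtadt, 1987; Baesens, 1991).

For $n=1$, formula \eqref{H} follows from an elementary determinant identity. The work lies in showing that $n$ interacting roots, which may collide or exchange order, produce $n$ separate potentials. Our genericity proof borrows the use of irreducibility from Furstenberg (1963). It is also related in spirit to regularization by small noise (Basak et al., 2019).

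Section 2 sets up the notation and the prediction recursion. Section 3 contains the results and their proofs. Section 4 works out two examples, and Section 5 concludes.

\section{Notations and prediction procedure}

Singular values $\sv_j(A)$, and eigenvalues $\lambda_j(A)$ of symmetric matrices, are listed in decreasing order. Inequalities between symmetric matrices refer to quadratic forms. The exterior power $\wedge^kA$ is multiplicative in $A$ and has norm $\sv_1(A)\cdots\sv_k(A)$. Its eigenvalues are the products of $k$ eigenvalues of $A$ with distinct indices. Positive constants $c,C$ do not depend on $T$. For integers $s\le t$ we write
\[
V_j[s,t]=T\{V_j(t/T)-V_j(s/T)\}.
\]
Linear prediction depends only on covariances, so we may compute as if all noise variables were Gaussian.

\emph{Step 1. The autoregressive part.} The vectors $(e_1,\dots,e_t)$ and $(w_1,\dots,w_t)$ are invertible block triangular transforms of each other. Hence the innovation covariance of $e_t$ is $\sigma(t/T)\Omega_t\sigma(t/T)^\top$. Let $\Sigma$ and $\Gamma$ be the covariance matrices of $(w_t)_{t\le T}$ and $(e_t)_{t\le T}$.

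\emph{Step 2. The state equation.} Let $F_t$ be the $n\times n$ block companion matrix with first block row $-(\Theta_{1,t},\dots,\Theta_{q,t})$ and identity blocks on the subdiagonal. Define $F(u)$ in the same way from $\Theta(u)=(\Theta_1(u),\dots,\Theta_q(u))$. Its eigenvalues have moduli $r_j(u)$. Put
\[
M_{s,t}=F_t\cdots F_{s+1},\qquad M_{t,t}=I,\qquad E=(I_d,0,\dots,0)^\top .
\]
The state $z_t=(\epsilon_t^\top,\dots,\epsilon_{t-q+1}^\top)^\top$ satisfies $z_t=F_tz_{t-1}+Ew_t$. Consequently $(\epsilon_s-E^\top M_{0,s}z_0)_{1\le s\le t}$ is a unit triangular transform of $(w_s)_{1\le s\le t}$. Taking covariance determinants and using $\det(I+AA^\top)=\det(I+A^\top A)$ gives
\begin{equation}\label{gram}
\prod_{s=1}^t\det\Omega_s=\det W_t,\qquad W_t=I+\sum_{s=1}^tM_{0,s}^\top EE^\top M_{0,s}.
\end{equation}
Each block row of $M_{0,s}$ is either some $E^\top M_{0,l}$ with $1\le l\le s$ or a block row of $I$. Each of these is carried along for at most $q$ steps. Therefore
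\begin{equation}\label{sandwich}
W_t\le\sum_{s=0}^tM_{0,s}^\top M_{0,s}\le qW_t .
\end{equation}

\emph{Step 3. The recursion.} More generally, suppose that we observe $w_t'=w_t+\delta_t\eta_t$, where $0\le\delta_t\le1$ and $\{\eta_t\}$ is an independent standard white noise. Let $P_t$ be the conditional covariance of $z_t$ given $w_1',\dots,w_t'$. Then $P_0=I$ and $0\le P_t\le I$. We keep the symbol $\Omega_t$ for the innovation covariance.

The vector $z_t-Ew_t'=F_tz_{t-1}-\delta_tE\eta_t$ is independent of $\epsilon_t$, and $w_t'=\epsilon_t-E^\top(z_t-Ew_t')$. Gaussian conditioning gives
\begin{equation}\label{ric}
\begin{gathered}
Q_t=F_tP_{t-1}F_t^\top+\delta_t^2EE^\top,\qquad \Omega_t=I+E^\top Q_tE,\\
P_t=Q_t-Q_tE\Omega_t^{-1}E^\top Q_t .
\end{gathered}
\end{equation}
When all $F_t$ are invertible, it follows that
\begin{equation}\label{info}
P_t^{-1}=Q_t^{-1}+EE^\top,\qquad \det\Omega_t=\frac{\det Q_t}{\det P_t},\qquad \Omega_t^{-1}=I-E^\top P_tE .
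\end{equation}
Except in Section \ref{sec:noise}, we take $\delta_t=0$.

\section{Main results}

We use the following assumptions.
\begin{enumerate}[(C1)]
\item The functions $\Phi_i,\Theta_i,\sigma$ are continuous on $[0,1]$, and $\sigma(u)$ is invertible. Also $\det(I-\sum_i\Phi_i(u)z^i)\ne0$ for $|z|\le1$. The array $\Theta_{i,t}$, which depends on $T$, satisfies $\max_{i,t}\|\Theta_{i,t}-\Theta_i(t/T)\|\to0$.
\item The function $\log|\det\Theta_q|$ is integrable.
\item The coefficients are \emph{regular}, meaning that $T^{-1}\log\sv_j(M_{0,T})\to V_j(1)$ for $j=1,\dots,n$.
\end{enumerate}

\begin{remark}\label{rem:ar}
The $r_j$ are continuous and have product $|\det\Theta_q|$, so (C2) makes every $\log r_j$ integrable. By (C1) and compactness, there is an $m$ such that, for large $T$, each product of $m$ consecutive autoregressive companion matrices has norm at most $1/2$. The transform in Step 1 and its inverse are therefore bounded. Hence $\|\Gamma\|\le C$, and corresponding eigenvalues of $\Gamma$ and $\Sigma$ agree up to bounded factors.
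\end{remark}

\subsection{Asymptotic results on the companion products}

We first show that (C3) is typical. One half of it always holds.

\begin{lemma}\label{lem:upper}
Under (C1)--(C2), uniformly in $0\le s\le t\le T$,
\begin{equation}\label{upper}
\log\|\wedge^kM_{s,t}\|\le\sum_{j\le k}V_j[s,t]+o(T).
\end{equation}
If (C3) also holds, then all $F_t$ are invertible for large $T$ and, uniformly,
\begin{equation}\label{exact}
\log\sv_j(M_{s,t})=V_j[s,t]+o(T).
\end{equation}
\end{lemma}

\begin{proof}
Fix $m$ and $\varepsilon>0$. Put $B(u)=\wedge^kF(u)$ and $\phi_m(u)=m^{-1}\log(\|B(u)^m\|+\varepsilon^m)$. For large $T$, a product of $m$ consecutive factors $\wedge^kF_l$ is within $\varepsilon^m$ of $B(u)^m$ for every $u$ in the corresponding interval of length $m/T$. Grouping the factors gives
\[
\log\|\wedge^kM_{s,t}\|\le T\int_{s/T}^{t/T}\phi_m+O(1).
\]
As $m\to\infty$, $\phi_m$ converges boundedly to $\log\max(r_1\cdots r_k,\varepsilon)$. As $\varepsilon\to0$, this converges in $L^1$ to $\sum_{j\le k}\log r_j$. This proves \eqref{upper}.

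Under (C3), write $M_{0,T}=M_{t,T}M_{s,t}M_{0,s}$ and apply \eqref{upper} to the two outer factors. This gives the reverse inequality for the middle factor. Differences in $k$ give \eqref{exact}.
\end{proof}

We shall use the following inequality of Brudnyi and Ganzburg (1973). If $\pi$ is a nonzero real polynomial of degree at most $D$, and $\mathcal Q\subset\R^N$ is a cube, then
\begin{equation}\label{remez}
\mathrm{Leb}\{x\in\mathcal Q:|\pi(x)|\le\varepsilon\sup\nolimits_{\mathcal Q}|\pi|\}\le4N\varepsilon^{1/D}\,\mathrm{Leb}(\mathcal Q).
\end{equation}
Let $\zeta_l,\zeta_l'$ be independent $d\times n$ matrices with independent standard normal entries. Define the random $C^\infty$ curve
\[
\xi(u)=\sum_{l\ge0}\ee^{-\sqrt l}(\zeta_l\cos\pi lu+\zeta_l'\sin\pi lu).
\]

\begin{theorem}\label{thm:regular}
Under (C1), conditions (C2) and (C3) hold in each of the following cases, almost surely in (b) and (c).
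\begin{enumerate}[(a)]
\item $\det\Theta_q$ has no zero, and for each $j<n$ either $r_j>r_{j+1}$ everywhere or $r_j=r_{j+1}$ everywhere.
\item $\Theta=\Theta^0+a\xi$ and $\Theta_{i,t}=\Theta_i(t/T)$, where $\Theta^0$ is any $C^1$ curve and $a>0$.
\item $\det\Theta_q$ has no zero, and $(\Theta_{1,t},\dots,\Theta_{q,t})=\Theta(t/T)+T^{-a}\zeta_t$ with $a>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{upper}, only lower bounds on $\|\wedge^kM_{0,T}\|$ are needed for (C3).

\emph{Case (a).} Suppose that $k=n$ or $r_k>r_{k+1}$. Then $B(u)=\wedge^kF(u)$ has a simple real eigenvalue $\rho(u)$, of modulus $r_1\cdots r_k$, which strictly dominates the others. Its spectral projector $\Pi(u)$ is continuous, and $(B/\rho)^m\to\Pi$ uniformly.

Fix a small $\varepsilon$, and take first $m$ and then $T$ large. With $\rho_i,\Pi_i$ evaluated at $im/T$, the $i$th group of $m$ factors equals $\rho_i^m(\Pi_i+\Delta_i)$, where $\|\Delta_i\|\le\varepsilon$ and $\|\Pi_{i+1}-\Pi_i\|\le\varepsilon$. Suppose that $|y|\le2|\Pi_iy|$, and put $y'=(\Pi_i+\Delta_i)y$. Both $y'$ and $\Pi_{i+1}y'$ are within $C\varepsilon|\Pi_iy|$ of $\Pi_iy$. Hence
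\[
|y'|\le2|\Pi_{i+1}y'|,\qquad|\Pi_{i+1}y'|\ge|\Pi_iy|/2 .
\]
Iterate this from a vector in the range of $\Pi_1$. The fewer than $m$ leftover factors have bounded inverses, so
\[
\liminf T^{-1}\log\|\wedge^kM_{0,T}\|\ge\sum_{j\le k}V_j(1)-\frac{\log2}m .
\]
Let $m\to\infty$. The required bound is trivial for $k=0$. Between two consecutive indices already treated, $\sum_{j\le k}V_j(1)$ is linear in $k$, while $\log\|\wedge^kM_{0,T}\|$ is concave. So the bound holds for every $k$.

\emph{Cases (b) and (c).} We proceed in four steps.

(i) \emph{Conditional densities.} In case (b), the values of one entry of $\xi$ at $t/T$, $t=1,\dots,2T$, have a circulant covariance matrix with all eigenvalues at least $T\ee^{-2\sqrt T}$. Therefore the coefficients at $q$ consecutive times, given those at the other sample times, have conditional density at most $\ee^{C\sqrt T}$. The same bound clearly holds in case (c).

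(ii) \emph{A nonzero polynomial.} Let $G(\theta)$ be a product of $q$ companion matrices, regarded as a function of their $n^2$ free entries $\theta$. Its $i$th block row from the bottom is the first block row of the $i$th factor times the product of the preceding factors. The Jacobian of $\theta\mapsto G(\theta)$ is thus block triangular, and it is nonsingular when the factors are invertible. So the image contains an open set of matrices.

For unit vectors $y,z\in\wedge^k\R^n$, put $\pi_{y,z}(\theta)=\langle y,\wedge^kG(\theta)z\rangle$. If this polynomial were zero, $y$ would be orthogonal to the whole $GL_n(\R)$-orbit of $z$. That contradicts the irreducibility of $\wedge^k\R^n$. By compactness, $\sup_{[-1,1]^{n^2}}|\pi_{y,z}|\ge c$ uniformly in $y,z$.

(iii) \emph{Joining blocks.} Divide the sample into blocks with lengths between $T^{3/4}$ and $2T^{3/4}$. Write the product over block $b$ as $N_bG_b$, where $G_b$ consists of the first $q$ factors in time. Let $A_b$ be the product over all earlier blocks. Take $y$ to be a top right singular vector of $\wedge^kN_b$, and $z$ a top left singular vector of $\wedge^kA_b$. If $\theta_b$ denotes the coefficients in $G_b$, then
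\[
\|\wedge^k(N_bG_bA_b)\|\ge\|\wedge^kN_b\|\,\|\wedge^kA_b\|\,|\pi_{y,z}(\theta_b)| .
\]
The vectors $y,z$ are functions of the coefficients at the other times. For each integer $R\ge1$, steps (i), (ii) and \eqref{remez} give
\[
\mathbb P\big(\|\theta_b\|_\infty\le R,\ |\pi_{y,z}(\theta_b)|\le\ee^{-T^{2/3}}\big)\le C_R\exp(C\sqrt T-cT^{2/3}).
\]
These bounds are summable over $b$ and $T$, and the coefficients are almost surely bounded. There are at most $T^{1/4}$ blocks. By the Borel--Cantelli lemma, almost surely for large $T$,
\begin{equation}\label{join}
\log\|\wedge^kM_{0,T}\|\ge\sum_b\log\|\wedge^kN_b\|-T^{11/12}.
\end{equation}

(iv) \emph{Single blocks.} In case (b), apply the parametric transversality theorem to the constant term $\zeta_0$. Almost surely, $\Theta_q$ is nonsingular at the endpoints, avoids the matrices of corank at least two, and meets those of corank one transversally. Thus $\det\Theta_q$ has finitely many zeros, all simple, and (C2) holds. The density of $\Theta_q(u)$ is bounded uniformly in $u$. So \eqref{remez} and Borel--Cantelli also give $\min_t|\det F_t|\ge\ee^{-\sqrt T}$ for large $T$. In case (c) there are no zeros.

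Fix a small $\tau>0$. For blocks within distance $\tau$ of a zero, use $\|\wedge^kN_b\|\ge|\det N_b|^{k/n}$. Since the zeros are simple, these blocks contribute at least $-CT\tau\log(1/\tau)-o(T)$ to \eqref{join}.

For the other blocks we have, uniformly in the block $(s,t]$,
\[
\log\|\wedge^kN_b\|=\sum_{j\le k}V_j[s,t]+o(t-s).
\]
Indeed, any sequence of such blocks has a subsequence whose location converges to some $u$. Its factors then converge uniformly to the constant invertible matrix $F(u)$, and case (a) applies. Summing over the blocks and letting $\tau\to0$ finishes the proof.
\end{proof}

\begin{remark}
Part (b) says that every translate of the set of irregular curves is null for one Gaussian measure. Regular curves are therefore prevalent, in the sense of Hunt et al.\ (1992), in every $C^m$ with $1\le m\le\infty$. This is what we mean by ``almost every''. Part (a) can be checked on a given model. It covers every scalar tvMA(1) with nonvanishing coefficient, and every scalar tvMA(2) whose roots remain nonreal.
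\end{remark}

\subsection{Asymptotic results on the innovation variance}

The eigenvalues of a sum of matrices are usually not determined by those of its terms. The next lemma shows that, for the sums arising here, they are determined on the exponential scale.

\begin{lemma}\label{lem:gram}
Let $N_{s,t}=A_t\cdots A_{s+1}$, $0\le s\le t\le m$, be products of $n\times n$ matrices. Suppose that numbers $U_j(t)$, with $U_j(0)=0$, and $\Delta\ge0$ satisfy
\[
\log\|\wedge^kN_{s,t}\|\le\sum_{j\le k}\{U_j(t)-U_j(s)\}+\Delta\qquad\text{for all }k,s,t.
\]
For weights $a_t\ge0$, not all zero, put $G=\sum_{t=0}^ma_tN_{0,t}^\top N_{0,t}$ and $b_j=\max_ta_t\ee^{2U_j(t)}$. Then
\begin{equation}\label{detG}
\det G\le\{n(m+1)\}^n\ee^{2n\Delta}\,b_1\cdots b_n .
\end{equation}
If also $\log\sv_j(N_{0,t})\ge U_j(t)-\Delta$ for all $j,t$, then
\[
|\log\lambda_j(G)-\log b_j|\le C_n\{\Delta+\log(m+2)\},\qquad j=1,\dots,n.
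\]
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det G$ is a sum of at most $\{n(m+1)\}^n$ squared determinants. Each has rows $a_{t_j}^{1/2}y_j^\top N_{0,t_j}$, where the $y_j$ are coordinate vectors and $t_1\ge\dots\ge t_n$. Put $t_{n+1}=0$, $\chi_0=1$ and $\chi_k=\bigwedge_{j\le k}N_{t_{k+1},t_j}^\top y_j$. Then
\[
\chi_k=(\wedge^kN_{t_{k+1},t_k}^\top)(\chi_{k-1}\wedge y_k).
\]
The hypothesis now gives a telescoping bound,
\[
|\chi_n|\le\prod_{k=1}^n\|\wedge^kN_{t_{k+1},t_k}\|\le\exp\Big\{\sum_jU_j(t_j)+n\Delta\Big\}.
\]
This proves \eqref{detG}. Under the second hypothesis, $G\ge a_tN_{0,t}^\top N_{0,t}$ for each $t$ gives $\lambda_j(G)\ge\ee^{-2\Delta}b_j$. Dividing \eqref{detG} by these lower bounds for the other $n-1$ eigenvalues gives the upper bound on $\lambda_j(G)$.
\end{proof}

Assume (C1)--(C3). By \eqref{exact}, the lemma applies with $\Delta=o(T)$ to $A_i=F_{t+1-i}^\top$ and to $A_i=F_{t+1-i}^{-1}$. Uniformly in $t$ and in the weights, we obtain
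\begin{align}
\lambda_j\Big(\sum_{s=0}^ta_sM_{s,t}M_{s,t}^\top\Big)&=\ee^{o(T)}\max_sa_s\ee^{2V_j[s,t]},\label{G1}\\
\lambda_{n+1-j}\Big(\sum_{s=0}^ta_sM_{s,t}^{-\top}M_{s,t}^{-1}\Big)&=\ee^{o(T)}\max_sa_s\ee^{-2V_j[s,t]}.\label{G2}
\end{align}

We say that \emph{a root enters the disc} if $r_j(u)<1<r_j(u')$ for some $j$ and some $u<u'$.

\begin{theorem}\label{thm:main}
Assume (C1)--(C2), and let $H$ be given by \eqref{H}.
\begin{enumerate}[(i)]
\item $H_T(u)\le H(u)+o(1)$ uniformly in $u$.
\item If (C3) holds, then $H_T\to H$ uniformly on $[0,1]$.
\item $H(1)\le K(1)$, with strict inequality if and only if a root enters the disc.
\end{enumerate}
In particular, $H_T(1)\to K(1)$ fails whenever a root enters the disc. For regular coefficients it holds in all other cases.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:gram} with $A_t=F_t$, $m=\lfloor uT\rfloor$, $a_t=1$ and $U_j(t)=V_j[0,t]$. Lemma \ref{lem:upper} supplies the hypotheses with $\Delta=o(T)$. Parts (i) and (ii) then follow from \eqref{gram} and \eqref{sandwich}.

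For (iii), note that $V_j(v)\le\int_0^1\log^+r_j$. Equality means that $r_j\ge1$ on $(0,v)$ and $r_j\le1$ on $(v,1)$. By continuity, such a $v$ exists exactly when there are no $u<u'$ with $r_j(u)<1<r_j(u')$.
\end{proof}

Theorem \ref{thm:main} determines the geometric mean of $\det\Omega_t$ over every interval of rescaled time. Under a gap condition, no averaging is needed. Put $x_j(u)=\max_{v\le u}V_j(v)-V_j(u)$. The ordering of the $r_j$ gives $0\le x_1\le\dots\le x_n$.

\begin{theorem}\label{thm:point}
Assume (C1)--(C3). Let $u\in(0,1]$ satisfy $\det\Theta_q(u)\ne0$, and let $0\le k\le n$. If $k<n$, suppose that $x_{k+1}(u)>0$. If $k>0$, suppose that $x_k=0$ on a left neighbourhood of $u$ and that $r_k(u)>\max\{1,r_{k+1}(u)\}$, where $r_{n+1}=0$. Then
\[
\det\Omega_{\lfloor uT\rfloor}\longrightarrow\prod_{j\le k}r_j(u)^2 .
\]
\end{theorem}

\begin{proof}
Put $t=\lfloor uT\rfloor$ and $F=F(u)$. For $y\in\R^n$, write $y_s=M_{s,t}^{-1}y$. By \eqref{info},
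\begin{equation}\label{form}
y^\top P_t^{-1}y=|y_0|^2+\sum_{s=1}^t|E^\top y_s|^2 .
\end{equation}
By \eqref{sandwich}, this is comparable to $\sum_{s=0}^t|y_s|^2$. Hence \eqref{G2} gives $\lambda_j(P_t)=\ee^{-2Tx_j(u)+o(T)}$, and every limit point of $P_t$ has rank at most $k$. For $k=0$, the last identity in \eqref{info} finishes the proof.

Let $k>0$, and choose $\max\{1,r_{k+1}(u)\}<\gamma_0<\gamma<r_k(u)$. Split $\R^n=S\oplus S'$ into $F$-invariant subspaces, where $S$ belongs to the $k$ eigenvalues of largest modulus. Choose norms on them in which $F$ expands $S$ by more than $\gamma$ and has norm less than $\gamma_0$ on $S'$. Give $\R^n$ the maximum of the two norms. Let $\mathcal C$ be the cone where the $S$-component attains this maximum.

Take $\tau>0$ small and $m=\lfloor\tau T\rfloor$. For large $T$ and $t-m<s\le t$, the matrix $F_s$ maps $\mathcal C$ into itself and expands its vectors by at least $\gamma$. Moreover, $F_sy\notin\mathcal C$ implies $\|F_sy\|\le\gamma_0\|y\|$. We may also assume that $r_k>\gamma$ and $x_k=0$ on $[u-\tau,u]$. Then
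\[
V_k(u)-V_k(v)\ge\min(u-v,\tau)\log\gamma\qquad(v\le u).
\]
Use \eqref{G2} with $j=k$ and $a_s=\gamma^{2\min(t-s,m)}$. It yields a $k$-dimensional subspace $S_T$ on which
\[
|y_s|\le\ee^{o(T)}\gamma^{-m}|y|\qquad(s\le t-m).
\]

Now let $y\in S_T$ and $t-m\le s\le t$. If $y_s\in\mathcal C$, then $\|y_s\|\le\gamma^{s-t}\|y\|$. Otherwise none of $y_{t-m},\dots,y_s$ lies in $\mathcal C$, and $\|y_s\|\le\gamma_0^m\|y_{t-m}\|$. In all cases,
\begin{equation}\label{decay}
|y_s|\le(C\gamma^{s-t}+\ee^{-cT})|y|\qquad(y\in S_T,\ 0\le s\le t).
\end{equation}
A limit $\bar y$ of unit vectors in $S_T$ satisfies $|F^{-i}\bar y|\le C\gamma^{-i}$ for all $i$, which forces $\bar y\in S$. Thus $S_T\to S$.

Define the positive definite form $\Psi(y)=\sum_{i\ge0}|E^\top F^{-i}y|^2$ on $S$. If $y\to\bar y\in S$, Fatou's lemma shows that \eqref{form} has lower limit at least $\Psi(\bar y)$. If in addition $y\in S_T$, then \eqref{decay} shows that it converges to $\Psi(\bar y)$. Let the columns of $B$ be a $\Psi$-orthonormal basis of $S$. We have
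\[
z^\top P_tz=\max_y(2z^\top y-y^\top P_t^{-1}y),\qquad z^\top BB^\top z=\max_{y\in S}\{2z^\top y-\Psi(y)\}.
\]
Restricting the first maximum to $S_T$ shows that every limit point $\bar P$ of $P_t$ satisfies $\bar P\ge BB^\top$. Since its rank is at most $k$, its range is $S$. Along the subsequence, the maximizer $P_tz$ therefore converges to a point of $S$, and the lower limit bound gives $\bar P\le BB^\top$. Hence $P_t\to BB^\top$.

By \eqref{info}, $\det\Omega_t^{-1}\to\det(I_k-B^\top EE^\top B)$. This is the determinant, relative to $\Psi$, of the form $\Psi(y)-|E^\top y|^2=\Psi(F^{-1}y)$. It equals $(\det F|_S)^{-2}$, as required.
\end{proof}

\subsection{Asymptotic results on noisy data and small eigenvalues}\label{sec:noise}

The delay in \eqref{H} occurs because some combinations of past shocks are known with exponential accuracy. We now limit that accuracy by taking $\delta_t=\ee^{-\kappa T}$ in Step 3, where $0<\kappa<\infty$. Write $H_T^\kappa$ for the resulting version of $H_T$.

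The answer involves the Skorokhod reflection on $[0,\kappa]$; see Kruk et al.\ (2007). For continuous $V$ with $V(0)=0$, there is a unique continuous triple $(x,\alpha,\beta)$ such that
\begin{equation}\label{skor}
x=-V+\alpha-\beta,\qquad0\le x\le\kappa,
\end{equation}
where $\alpha$ and $\beta$ are nondecreasing from zero, $\alpha$ increases only when $x=0$, and $\beta$ increases only when $x=\kappa$. Denote the triple for $V_j$ by $(x_j^\kappa,\alpha_j^\kappa,\beta_j^\kappa)$.

\begin{theorem}\label{thm:noise}
Under (C1)--(C3), for every $\kappa>0$ and $u\in[0,1]$,
\[
-\frac1{2T}\log\lambda_j(P_{\lfloor uT\rfloor})\to x_j^\kappa(u),\qquad
H_T^\kappa(u)\to\sum_{j=1}^n\alpha_j^\kappa(u).
\]
\end{theorem}

\begin{proof}
Put $\delta=\ee^{-\kappa T}$ and $t=\lfloor uT\rfloor$. Fix $u_0\in[0,1]$, and first switch off the noise after time $t_0=\lfloor u_0T\rfloor$. Correspondingly, let $(x_j,\alpha_j,\beta_j)$ solve \eqref{skor} up to $u_0$, and remove the upper barrier after $u_0$. We claim that
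\begin{equation}\label{claim}
\lambda_j(P_t)=\ee^{-2Tx_j(u)+o(T)}.
\end{equation}
The choice $u_0=1$ then gives the first assertion.

\emph{Upper bound.} Since $P_s\le I$ and $P_l\le Q_l$, for any $s\le t$ we have
\[
P_t\le M_{s,t}M_{s,t}^\top+\delta^2\sum_{s<l\le\min(t,t_0)}M_{l,t}M_{l,t}^\top .
\]
Take $s=\lfloor aT\rfloor$, where $a$ is the last zero of $x_j$ in $[0,u]$. The function $\alpha_j$ is constant on $[a,u]$, so
\[
V_j(u)-V_j(v)\le x_j(v)-x_j(u)\qquad(a\le v\le u).
\]
Here $x_j(a)=0$, and $x_j(v)\le\kappa$ for $v\le u_0$. Every term of the maximum in \eqref{G1} is therefore at most $\ee^{-2Tx_j(u)+o(T)}$.

\emph{Lower bound.} By \eqref{info}, $P_l^{-1}\le F_l^{-\top}P_{l-1}^{-1}F_l^{-1}+I$. Hence
\[
P_t^{-1}\le\|P_s^{-1}\|M_{s,t}^{-\top}M_{s,t}^{-1}+\sum_{s<l\le t}M_{l,t}^{-\top}M_{l,t}^{-1}.
\]
For $s\le t_0$, the matrix $P_s$ is a principal submatrix of $(I+\delta^{-2}A^\top A)^{-1}$, where $A$ is the bounded matrix mapping the shocks to $(w_1,\dots,w_s)$. Thus $\|P_s^{-1}\|\le C\delta^{-2}$.

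Now let $a$ be the last time in $[0,\min(u,u_0)]$ at which $x_j=\kappa$, or $a=0$ if there is none. With $s=\lfloor aT\rfloor$, in both cases $\|P_s^{-1}\|\le C\ee^{2Tx_j(a)}$. The function $\beta_j$ is constant on $[a,u]$, so
\[
V_j(v)-V_j(u)\le x_j(u)-x_j(v)\qquad(a\le v\le u).
\]
Every term of the maximum in \eqref{G2} is therefore at most $\ee^{2Tx_j(u)+o(T)}$. This proves \eqref{claim}.

\emph{Determinants.} For $u>u_0$, identity \eqref{info} gives
\[
\prod_{t_0<l\le t}\det\Omega_l=\frac{\det P_{t_0}\,(\det M_{t_0,t})^2}{\det P_t}.
\]
By \eqref{exact} and \eqref{claim}, its logarithm divided by $2T$ tends to
\begin{equation}\label{incr}
\sum_j\{x_j(u)-x_j(u_0)+V_j(u)-V_j(u_0)\}=\sum_j\{\alpha_j(u)-\alpha_j(u_0)\}.
\end{equation}

It remains to restore the noise after $t_0$. The map $(P_{l-1},\delta_l^2)\mapsto(P_l,\log\det\Omega_l)$ in \eqref{ric} is uniformly Lipschitz for $0\le P_{l-1}\le I$ and $0\le\delta_l\le1$. Restoring the noise therefore changes $\log\det\Omega_l$ by at most $\delta^2C^{l-t_0}$. Choose $\tau>0$ such that $\tau\log C<2\kappa$, and such that each $V_j$ oscillates by less than $\kappa$ on intervals of length $\tau$. If $u-u_0\le\tau$, the total change is exponentially small.

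The paths $x_j$ and $x_j^\kappa$ agree until they first reach $\kappa$ at or after $u_0$. From there, neither can reach zero by time $u$. Thus $\alpha_j(u)=\alpha_j^\kappa(u)$. Adding \eqref{incr} over a partition of mesh at most $\tau$ proves the second assertion.
\end{proof}

To extract the eigenvalues of $\Sigma$, we express $\alpha_j^\kappa$ as a truncated variation. Relations of this type are known ({\L}ochowski and Ghomrasni, 2015), and we include the short proof. Define
\[
G_{j,m}=\max\Big\{\sum_{i=0}^m\{V_j(b_i)-V_j(a_i)\}:\ 0=a_0\le b_0\le a_1\le\dots\le a_m\le b_m\le1\Big\}.
\]

\begin{lemma}\label{lem:ell}
Under (C1)--(C2), $\alpha_j^\kappa(1)=\max_{m\ge0}(G_{j,m}-m\kappa)$. There is a unique sequence $\ell_1\ge\ell_2\ge\dots\ge0$ such that
\[
h(\kappa):=\sum_j\alpha_j^\kappa(1)-H(1)=\sum_i(\ell_i-\kappa)_+\qquad(\kappa>0).
\]
It satisfies $\sum_i\ell_i=K(1)-H(1)$.
\end{lemma}

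\begin{proof}
Drop the indices $j$ and $\kappa$. For $a\le b$, \eqref{skor} gives
\[
\alpha(b)-\alpha(a)\ge V(b)-V(a)-x(a),
\]
with equality if $x(b)=0$ and $\beta(b)=\beta(a)$. Hence $\alpha(1)\ge G_m-m\kappa$. By uniform continuity, the visits of $x$ to $\kappa$ divide its zeros into finitely many runs, numbered $0,\dots,m$. Let $b_i$ be the last zero in run $i$. For $i\ge1$, let $a_i$ be the last visit to $\kappa$ before that run. Equality holds on each $[a_i,b_i]$, and $\alpha$ does not increase elsewhere. This proves the formula.

Next, $G_0=\max V$, and $G_m$ increases to the positive variation $\int_0^1\log^+r$. So $h$ is convex and locally piecewise linear on $(0,\infty)$, with integer slopes. It vanishes for large $\kappa$, and $h(0+)=K(1)-H(1)$. Take the $\ell_i$ to be its break points, repeated according to the jumps in slope and completed by zeros.
\end{proof}

For instance, a potential $V_j$ that falls by $a$ and then rises by $b$ contributes the single number $\min(a,b)$.

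\begin{theorem}\label{thm:eig}
Assume (C1)--(C3). Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $\Sigma$, or those of $\Gamma$. For every fixed $i$,
\[
-\frac1{2T}\log\mu_i\longrightarrow\ell_i .
\]
\end{theorem}

\begin{proof}
By Remark \ref{rem:ar}, it suffices to treat $\Sigma$. Put $y_i=-(2T)^{-1}\log\mu_i$. Since $\|\Sigma\|\le C$, we have $y_i\ge-o(1)$. The noisy observations have covariance $\Sigma+\ee^{-2\kappa T}I$, so Theorems \ref{thm:main} and \ref{thm:noise} give
\[
h_T(\kappa):=\frac1{2T}\sum_{i=1}^{dT}\log\big(1+\ee^{2T(y_i-\kappa)}\big)=H_T^\kappa(1)-H_T(1)\to h(\kappa).
\]
These functions are convex. Hence $-h_T'(\kappa)\to\#\{i:\ell_i>\kappa\}$ whenever $\kappa>0$ is not one of the $\ell_i$. Direct differentiation shows that, for each $\varepsilon>0$,
\[
\#\{i:y_i>\kappa+\varepsilon\}-o(1)\le-h_T'(\kappa)\le\#\{i:y_i>\kappa-\varepsilon\}+o(1).
\]
The counting functions of the $y_i$ therefore converge to that of the $\ell_i$ at all its positive continuity points. This gives $y_i\to\ell_i$.
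\end{proof}

\subsection{Asymptotic results on prewhitening with unknown $g(\cdot,\cdot)$}

We return to model \eqref{reg}, with $d=1$ and one more assumption.
\begin{enumerate}[(C1)]
\setcounter{enumi}{3}
\item The $\epsilon_t$ are independent standard normal variables, independent of the real regressors. The laws of the $X_t$ are tight, uniformly in $t$ and $T$. For each $k$, the conditional density of any $k$ of $X_1,\dots,X_T$, given the others, is bounded by a constant $C_k$.
\end{enumerate}

\begin{remark}
The conditions on the regressors hold for independent, identically distributed variables with a bounded density. They also hold for centred Gaussian arrays with bounded variances and precision matrices of bounded norm. This includes the tvAR(1) regressors simulated by Li and Li (2020).
\end{remark}

Fix an integer $\nu\ge1$. Let $\mathcal G$ consist of the $C^\nu$ functions on $[0,1]\times\R$ whose partial derivatives of orders $0,\dots,\nu$ are bounded by one. A \emph{prewhitening rule} is a sequence of statistics $\hat e_t$, each a function of all the regressors and of $Y_1,\dots,Y_{t-1}$. It may be nonlinear and may use the true coefficients in \eqref{arma}. The pseudo-response $Y_t-\hat e_t$ has error $e_t-\hat e_t$. We measure its noise level relative to the frozen innovation variance:
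\[
R_T(\hat e,g)=\frac1T\sum_{t=1}^T\frac{\mathbb E(e_t-\hat e_t)^2}{v_t},\qquad v_t=\sigma(t/T)^2\omega(t/T).
\]
An oracle who knows $g$ observes the past errors. Its smallest risk is $R_T^{\mathrm{OR}}=T^{-1}\sum_t\Omega_t/\omega(t/T)$.

\begin{theorem}\label{thm:reg}
Assume $d=1$ and (C1)--(C4), and put $L=K(1)-H(1)$. Then
\[
\inf_{\hat e}\sup_{g\in\mathcal G}R_T(\hat e,g)\to1,\qquad
\ee^{-2L}-o(1)\le R_T^{\mathrm{OR}}\le1-\frac{2L}{\max\omega}+o(1).
\]
Thus the oracle noise level is asymptotically attainable, uniformly over $\mathcal G$, if and only if no root enters the disc.
\end{theorem}

\begin{proof}
(i) \emph{The oracle.} Consider the best linear predictor of order $m$ for the moving average frozen at $u$. Its coefficients and its error variance $\omega_m(u)$ are continuous in $u$. By the stationary Kolmogorov--Szeg\H{o} formula and Dini's theorem, $\omega_m\downarrow\omega$ uniformly. Applied to $w_t$ with $u=t/T$, this predictor has error variance $\omega_m(t/T)+o(1)$, uniformly for $t>m$.

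Put $\rho_t=\Omega_t/\omega(t/T)$ and $c_0=1/\max\omega$. The $\rho_t$ are bounded. For each $\varepsilon>0$ and large $T$, all but boundedly many of them lie in $[c_0,1+\varepsilon]$. On that interval, $1-\rho\ge c_0\log(1/\rho)-\varepsilon$. Theorem \ref{thm:main} gives $T^{-1}\sum_t\log\rho_t\to-2L$. This proves the upper bound on $R_T^{\mathrm{OR}}$. The arithmetic--geometric mean inequality proves the lower bound.

(ii) \emph{A feasible rule.} The predictor in (i) yields a predictor of $e_t$ that is linear in $e_{t-1},\dots,e_{t-m-p}$, with bounded coefficients for fixed $m$. We use zero for $t\le m$.

Partition $[0,1]\times[-R,R]$ into finitely many cells of diameter at most $\varepsilon$. Let $\hat g_s$ be the average of those $Y_l$, $l\le s$, for which $(l/T,X_l)$ lies in the cell of $(s/T,X_s)$. Put $\hat g_s=0$ if $|X_s|>R$. Given the regressors, an average of $N$ errors has variance at most $\|\Gamma\|/N$. Summing within cells gives, uniformly over $\mathcal G$,
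\[
\frac1T\sum_s\mathbb E\{\hat g_s-g(s/T,X_s)\}^2\le C\varepsilon^2+\sup_s\mathbb P(|X_s|>R)+O\Big(\frac{\log T}T\Big).
\]
Replace each $e_s$, $s\ge1$, in the predictor by $Y_s-\hat g_s$. Let $T\to\infty$, then $\varepsilon\to0$ and $R\to\infty$, and finally $m\to\infty$. The minimax risk has upper limit at most one.

(iii) \emph{The lower bound.} Fix $k$. Take the prior $g(u,x)=\sum_{i=1}^k\vartheta_i\tanh^ix$, with $\vartheta$ uniform on $[0,1/T]^k$. It is supported in $\mathcal G$ for large $T$. Then $Y=\mathbf X\vartheta+e$, where $\mathbf X_{ti}=\tanh^iX_t$. Let $(U,U_\perp)$ be an orthogonal matrix of eigenvectors of $\Gamma$, with $U$ belonging to $\mu_1,\dots,\mu_k$. Put $D=\det(U^\top\mathbf X)$.

By Cauchy--Binet, some $k\times k$ minor of $U$, in rows $t_1,\dots,t_k$, has modulus at least $T^{-k/2}$. Given the other regressors, $D$ is a polynomial of degree at most $k^2$ in $\tanh X_{t_1},\dots,\tanh X_{t_k}$. The coefficient of $\prod_i\tanh^iX_{t_i}$ is this minor up to sign, because every other Cauchy--Binet term omits one of these variables. The supremum of the polynomial's modulus on $[-1,1]^k$ is therefore at least $cT^{-k/2}$. On $\{\max_i|X_{t_i}|\le R\}$, the transformed variables have bounded conditional density. Inequality \eqref{remez} and tightness give
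\begin{equation}\label{Dlarge}
\mathbb P\big(|D|\ge\ee^{-\sqrt T}\big)\to1 .
\end{equation}

Condition on regressors in this event, and write $\Ent$ for differential entropy. Set
\[
Z_1=U^\top Y,\qquad Z_2=U_\perp^\top Y-U_\perp^\top\mathbf X(U^\top\mathbf X)^{-1}Z_1 .
\]
This change of variables preserves volume. Moreover, $Z_2$ equals $U_\perp^\top e$ plus a linear function of the independent vector $U^\top e$. Hence
\begin{align*}
\Ent(Y)&\ge\Ent(Z_2\mid U^\top e)+\Ent(Z_1\mid e)\\
&=\frac12\sum_{i>k}\log(2\pi\ee\mu_i)+\log|D|-k\log T .
\end{align*}
For any rule, let $m_t$ be the mean of $(Y_t-\hat e_t)^2$ under the prior, given the regressors. The chain rule and the Gaussian entropy bound give $\Ent(Y)\le\frac12\sum_t\log(2\pi\ee m_t)$. Since $\det\Gamma=\prod_t\sigma(t/T)^2\Omega_t$, Theorems \ref{thm:main} and \ref{thm:eig} and Lemma \ref{lem:ell} yield
\[
\frac1T\sum_t\log\frac{m_t}{v_t}\ge-2L+2\sum_{i\le k}\ell_i-o(1)=-2\sum_{i>k}\ell_i-o(1),
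\]
uniformly in the rule. Apply the arithmetic--geometric mean inequality, and average over the regressors using \eqref{Dlarge}. Since $|Y_t-e_t|\le k/T$, the minimax risk has lower limit at least $\exp(-2\sum_{i>k}\ell_i)$. Let $k\to\infty$.

The last assertion follows from Theorem \ref{thm:main}(iii).
\end{proof}

\begin{remark}
Theorem \ref{thm:reg} concerns the noise left after subtracting a prediction based on past responses. It is not a lower bound for every estimator of $g$. Part (ii) of the proof shows that $g$ can be estimated consistently. When a root enters the disc, consistency is not enough to imitate the oracle, however large $\nu$ is.
\end{remark}

\section{Examples}

Both examples are computed in closed form, with $d=1$ and $p=0$.

\begin{example}
Let $e_t=\epsilon_t+\theta(t/T)\epsilon_{t-1}$, with $\theta(u)=\ee^{3u-1}$. This model is regular by Theorem \ref{thm:regular}(a), and $V_1(u)=3u^2/2-u$. The root enters the disc at $u=1/3$, but $V_1$ regains its maximum only at $u=2/3$. By Theorem \ref{thm:point}, the innovation variance tends to $1$ for $0<u<2/3$ and to $\theta(u)^2$ for $u>2/3$. It jumps from $1$ to $\ee^2$ at $u=2/3$, although the coefficient is analytic. Here $K(1)=2/3$, $H(1)=1/2$ and $\ell_1=1/6$, so the smallest covariance eigenvalue is $\ee^{-T/3+o(T)}$.

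The process $\theta(t/T)\epsilon_t+\epsilon_{t-1}$ has the same time-varying spectral density. Apply Theorem \ref{thm:point} with $\sigma=\theta$ and $\Theta_1=1/\theta$. Its innovation variance tends to $\theta(u)^2$ for all $u>1/3$. The time-varying spectrum, even over the whole sample, therefore does not determine the limiting innovation variance.
\end{example}

\begin{example}
Condition (C3) cannot be omitted from Theorem \ref{thm:main}(ii). Let $a(u)=\ee^{2u-1}$, and take the moving average polynomial $(1-a(u)z)(1+2z)$. Then $w_t=y_t-a(t/T)y_{t-1}$, where $y_t=\epsilon_t+2\epsilon_{t-1}$. Write this as $w=Ay$, with $y=(y_0,\dots,y_T)^\top$.

The covariance of $y$ has eigenvalues in $[1,9]$ and determinant $(4^{T+2}-1)/3$. By interlacing, its compression to the row space of $A$ has determinant of order $4^T$. Hence $\det\Sigma$ is of order $4^T\det(AA^\top)$. The matrix $AA^\top$ is the covariance of a regular tvMA(1) with potential $u^2-u\le0$, so its log determinant is $o(T)$. Since $a(1)>2$,
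\[
\lim H_T(1)=\log2<\int_0^1\log\max\{2,a(u)\}\,du\le H(1).
\]
By Theorem \ref{thm:regular}(c), adding independent Gaussian perturbations of size $T^{-100}$ to the two coefficients changes the limit to $H(1)$ almost surely.
\end{example}

\section{Conclusion}

For regular tvARMA coefficients, and hence for almost every smooth curve, the Kolmogorov--Szeg\H{o} integral is replaced by a sum of running maxima. The difference between the two is the sum of the rates $\ell_i$ of the exponentially small covariance eigenvalues. Exponentially small observation noise interpolates between them through a two-sided reflection.

Under (C1)--(C4), the classical value returns as the minimax noise level of prewhitening with an unknown regression function. In this sense, the oracle property behind the extension proposed by Li and Li (2020) holds exactly when no root enters the disc. For irregular curves, which include some analytic ones, we have proved only the upper bound in general. Their exact limits remain open.

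\end{document}
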